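# The Detection Boundary for Adaptive Concept Drift Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept drift can be detected by fitting a linear classifier to two windows of a data stream and comparing its average loss on them. For the sigmoid loss with steepness $p$, weights in the unit $\ell_1$-ball, $m$ features and windows of length $n$, Dries and Rückert bounded the critical value of this test by about $p\sqrt{m/n}$. We ask how small a drift, measured by the same loss, can be detected by any test, letting first $n$ and then $p$ and $m/p^2$ tend to infinity. The best possible critical value for their statistic is $(1+o(1))\frac p2\sqrt{\ln(m/p^2)/n}$. We give a new test that goes below this barrier. For $m\le p^4$ it detects drifts of half that size, under all distributions, and no test does better. For larger $m$ we prove a lower bound which adds to this value a multiple of the Ingster–Donoho–Jin boundary for sparse means. That bound is attained whenever the covariance of the features has bounded spectral norm.

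## 1 Introduction

A learner on a data stream has to notice when recent examples stop following the distribution of older ones. Since the direction of the change is unknown, it is natural to let the data choose the test statistic. Dries and Rückert [10] do so by training a weight vector $w$ on two windows and computing the difference $E(w)$ of its average losses. For the sigmoid loss, $\|w\|_1\le1$ and $\|x\|_\infty\le1$, their Theorem 3.3 states that in the absence of drift

$$\Pr\big[E(w)\ge p\sqrt{m/n}+t\big]\le e^{-nt^2},\tag{1}$$

however $w$ depends on the data.

Such a result can be improved in two ways. One can sharpen the uniform convergence bound, and we first do this up to the exact leading constant. One can also change the statistic, and this is our main subject. The slopes of the loss lie in $[-p/4,0]$, so subtracting a linear function halves its Lipschitz constant. The linear part that was removed only sees changes of the mean, and these are cheaper to test than to estimate. For $p^2\ll m\le p^4$, the resulting test needs asymptotically a quarter of the examples required by any distribution-free threshold on $\sup_wE(w)$. A matching lower bound holds against all tests.

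Section 2 reviews earlier work. Section 3 describes the tests and states the theorems, Section 4 compares the guarantees, and Section 5 lists what remains open. All proofs are collected in the Appendix.

## 2 Related Work

A survey of drift detection is given by Hinder *et al.* [13]. Two standard arguments already improve (1). Contraction gives a critical value of order $p\sqrt{\ln(m)/n}$ [3, 17], and chaining over halfspaces gives order $\sqrt{m/n}$ [20]. The recent margin bound of Larsen and Schalburg [18] refines the dependence on the training error and keeps the factor $\ln m$. Logarithms of the form $\ln(m/k)$ are known from the localized widths of Gordon *et al.* [12] and Bellec [4]. Our Theorem 3.1 is a short combination of such an estimate with contraction, and it serves as the benchmark for the other two theorems.

The power of classifier-based two-sample tests was studied by Kim *et al.* [16] for high-dimensional mean shifts, and by Gerber *et al.* [11] for total variation alternatives. We know of no earlier sharp boundary for the loss-based distance considered here.

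Several ingredients are borrowed. Reducing variance by regression on covariates is classical. Quadratic tests for high-dimensional means are due to Bai and Saranadasa [2], and the ridge version to Chen *et al.* [8]. The boundary $\rho$ for sparse means was found by Ingster [15] and by Donoho and Jin [9], and our thresholding statistic is close to that of Zhong *et al.* [22]. Our lower bound embeds a sparse rank-one signal into the drift problem. It then uses a truncated second moment argument, in the tradition of work on sparse principal components and submatrices [5, 7].

## 3 Concept Drift Detection

We observe independent samples $\overline x_1,\dots,\overline x_n\sim P$ and $\underline x_1,\dots,\underline x_n\sim Q$ in $[-1,1]^m$, with $n\ge2$. The loss $l$ is either the sigmoid or the stepwise linear loss of [10]:

$$l_s(t)=\frac1{1+e^{pt}},\qquad l_l(t)=\min\Big\{1,\max\Big\{0,\frac12-\frac{pt}4\Big\}\Big\}.$$

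Both are nonincreasing and Lipschitz with constant $L:=p/4$. Let $\mathcal B$ be the unit $\ell_1$-ball and $f_w(x):=l(w^Tx)$. The error rate statistic and the size of the drift are

$$E(w):=\frac1n\sum_{i=1}^n\big(f_w(\overline x_i)-f_w(\underline x_i)\big),\qquad \Delta(P,Q):=\max_{w\in\mathcal B}\big(\mathbf E_Pf_w-\mathbf E_Qf_w\big).$$

Fix $\delta\in(0,1/2)$. A sequence of possibly randomized tests *detects drifts of size $s$* if both of the following hold for all sufficiently large $n$:

- For every $P=Q$, the test rejects with probability at most $\delta$.
- For every $P,Q$ with $\Delta(P,Q)\ge s/\sqrt n$, it rejects with probability at least $1-\delta$.

Let $s^*=s^*(m,p)$ be the infimum of the sizes that can be detected. Define $s_K^*\le s^*$ in the same way, admitting only distributions whose covariance matrix has spectral norm at most $K$.

Statements with $o(1)$ refer to a sequence of pairs $(m,p)$ with

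$$p\to\infty,\qquad m/p^2\to\infty,\qquad \ln(p^2)/\ln m\to\alpha\in[0,1].\tag{2}$$

The limit in $n$ is always taken first. For an integer $1\le k\le m$ we write

$$A_k:=\frac p2\sqrt{\ln\frac{2m}k},\qquad B_k:=\sqrt{k\ln\frac{9m}k},\qquad \tau:=\frac p2\sqrt{\ln\frac m{p^2}}.$$

The choice $k=\lceil p^2/\ln(m/p^2)\rceil$ gives

$$A_k\le(1+o(1))\tau,\qquad B_k=o(\tau).\tag{3}$$

### 3.1 The Error Rate Test

We begin with the statistic of [10] itself.

**Theorem 3.1** *(a) If $P=Q$, then for all $1\le k\le m$ and $t\ge0$,*

$$\Pr\Big[\sup_{w\in\mathcal B}E(w)\ge\frac{A_k+B_k}{\sqrt n-1}+t\Big]\le e^{-nt^2}.$$

*(b) Under (2), for every $\epsilon>0$ there are distributions $P=Q$ with*

$$\liminf_{n\to\infty}\Pr\Big[\sqrt n\sup_{w\in\mathcal B}E(w)\ge(1-\epsilon)\tau\Big]=1-o(1).$$

For a fixed $w$, the variance of $\sqrt nE(w)$ is at most $1/2$. Part (a) and (3) therefore give $s^*\le(1+o(1))\tau$.

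No distribution-free threshold on $\sup_wE(w)$ achieves more. By (b) the threshold must be at least $(1-o(1))\tau/\sqrt n$. On the other hand, if $P$ and $Q$ are supported on the same two points, then $\sup_wE(w)$ is within $O(1/\sqrt n)$ of $\Delta(P,Q)$, with a constant independent of $m$ and $p$.

Part (b) also shows that the bound $4me^{-t^2n/2}$, stated for the stepwise linear loss in [10, Theorem 3.4], does not hold in general. At $t=\tau/(2\sqrt n)$ that bound tends to zero, while the probability tends to one. Part (a) is a valid replacement.

### 3.2 A Residual Test

We now remove the linear part of the loss. For a distribution $\mu$ with covariance matrix $\Sigma_\mu$, define the ridge regression coefficient

$$\beta_\mu(w):=\operatorname*{argmin}_{\beta\in\mathbb R^m}\Big\{\operatorname{Var}_\mu(f_w-\beta^Tx)+\frac{\|\beta\|_2^2}m\Big\}=(\Sigma_\mu+I/m)^{-1}\operatorname{Cov}_\mu(x,f_w).$$

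Let $\hat\Sigma$ and $\hat\beta$ be these quantities for the empirical distribution of all $2n$ examples. Let $D:=\frac1n\sum_i(\overline x_i-\underline x_i)$. We use the two statistics

$$R(w):=E(w)-\hat\beta(w)^TD,\qquad H:=\frac n2D^T(\hat\Sigma+I/m)^{-1}D-\operatorname{tr}\big[(\hat\Sigma+I/m)^{-1}\hat\Sigma\big].$$

In the terminology of [10], $R$ is an error rate statistic minus a margin statistic.

**Theorem 3.2** *Let $1\le k\le m$ and $C_k:=\frac12\sqrt{1+1/m}\,A_k+B_k$.*

*(a) If $P=Q$, then for all $t\ge0$,*

$$\Pr\Big[\sup_{w\in\mathcal B}R(w)\ge\sqrt{\frac\pi2}\,\frac{C_k+t}{\sqrt n-1}\Big]\le e^{-t^2},$$

*and moreover*

$$\limsup_{n\to\infty}\ \sup_{P=Q}\ \Pr\Big[\sqrt n\sup_{w\in\mathcal B}R(w)\ge C_k+t\Big]\le e^{-t^2}.$$

*(b) Reject if $\sqrt n\sup_wR(w)\ge C_k+2/\sqrt\delta$ or $H\ge2\sqrt{m/\delta}$. This test detects drifts of size $C_k+8m^{1/4}/\sqrt\delta$.*

We call it the *residual test*. The drift is still measured by the original distance $\Delta$. If $m\le p^4$, then $m^{1/4}=o(\tau)$, so by (3) the test detects drifts of size $(\frac12+o(1))\tau$.

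### 3.3 The Detection Boundary

The main theorem shows that this is optimal, and describes what changes beyond $m=p^4$. Let

$$\rho(\alpha):=\begin{cases}1-\sqrt\alpha&\text{if }0\le\alpha\le1/4,\\ \sqrt{1/2-\alpha}&\text{if }1/4\le\alpha\le1/2,\\ 0&\text{if }1/2\le\alpha\le1,\end{cases}\qquad s_0:=\frac p4\Big(\sqrt{\ln\frac m{p^2}}+\rho(\alpha)\sqrt{\ln m}\Big).$$

**Theorem 3.3** *Assume (2) and fix $K\ge2$. For both losses:*

*(a) $s^*\ge s_K^*\ge(1-o(1))s_0$.*

*(b) If $m\le p^4$, then $s^*=(1+o(1))s_0=(\frac12+o(1))\tau$, and the residual test attains this. If $\alpha=0$, then $s^*=(1+o(1))s_0=(1+o(1))\tau$, and the error rate test attains this.*

*(c) For every $\alpha\in[0,1]$, $s_K^*=(1+o(1))s_0$.*

The lower bound exploits the flat parts of the loss. A small share of the weight budget suffices to switch the loss on or off in each of order $p^2$ regions. We shift the means of a few features in one direction where the loss is on, and in the opposite direction where it is off. The loss registers the first shift, while the overall means hardly move. There are too many possible on/off patterns for a test to search through.

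## 4 Comparison of the Tests

Table 1 lists the guarantees for $p^2\ll m\le p^4$.

| Method | Detectable value of $\sqrt n\,\Delta$ (leading term) |
|---|---|
| Bound (1) of [10] | $p\sqrt m$ |
| Chaining [20] | $O(\sqrt m)$ |
| Contraction [3, 17] | $O(p\sqrt{\ln m})$ |
| Best distribution-free threshold on $\sup_wE(w)$ | $\frac p2\sqrt{\ln(m/p^2)}$ |
| Residual test | $\frac p4\sqrt{\ln(m/p^2)}$ |
| Lower bound for all tests | $\frac p4\sqrt{\ln(m/p^2)}$ |

Table 1: Sizes of detectable drifts.

The null bounds are explicit. For $p=100$ and $m=10^4$, the term $p\sqrt m$ in (1) equals $10000$, whereas $A_{100}+B_{100}<142$ and $C_{10}<79$. They apply to any trained $w\in\mathcal B$. The power guarantees concern the supremum over $w$, which is a nonconvex problem, and we make no claim about its running time.

## 5 Conclusion

For $p^2\ll m\le p^4$ we have determined the smallest detectable drift with its leading constant, without assumptions on the distributions. It is half of what the best uniform convergence bound for the error rate can offer. For covariances of bounded spectral norm, the boundary is known throughout (2).

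One case is left open. If $m>p^4$, $\alpha>0$ and the correlations are arbitrary, our results place $s^*$ between $(1-o(1))s_0$ and $(1+o(1))\tau$. These values differ by a factor of at most two.

## 6 Appendix: Proofs

Call $X$ *$v$-subgaussian* if $\mathbf Ee^{\lambda(X-\mathbf EX)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Then $\Pr[X\ge\mathbf EX+t]\le e^{-t^2/(2v)}$. The expected maximum of $N$ such variables exceeds the largest of their means by at most $\sqrt{2v\ln N}$. We use the following published results.

- **Bounded differences** [6]. A function of independent variables that changes by at most $c_i$ when the $i$th variable changes is $\frac14\sum_ic_i^2$-subgaussian.
- **Contraction** [19]. For independent uniform signs $\varepsilon_i$ and $L$-Lipschitz maps $\psi_i$, we have $\mathbf E\sup_{t\in T}\sum_i\varepsilon_i\psi_i(t_i)\le L\,\mathbf E\sup_{t\in T}\sum_i\varepsilon_it_i$.
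- **Sudakov–Fernique** [1]. If centered Gaussian processes satisfy $\mathbf E(X_s-X_t)^2\le\mathbf E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbf E\sup X\le\mathbf E\sup Y$.
- **Gaussian concentration** [6]. The supremum of a bounded centered Gaussian process with variances at most $v$ is $v$-subgaussian.
- **Gaussian Poincaré inequality** [6]. If $Y$ is Gaussian with covariance $C$, then $\operatorname{Var}F(Y)\le\|C\|\,\mathbf E\|\nabla F(Y)\|_2^2$.
- **Hoeffding's inequality** [14]. A sum of $N$ draws without replacement from a population in $[0,1]$ is $N/4$-subgaussian.

Throughout, $\zeta$ is a standard normal variable. Let

$$\mathcal G_k:=\{v\in\mathcal B:kv\in\mathbb Z^m\},\qquad \mathcal B_k:=\{r\in\mathcal B:\|r\|_\infty\le1/k\}.$$

Rounding each coordinate towards zero writes every $w\in\mathcal B$ as $v+r$, with $v\in\mathcal G_k$, $r\in\mathcal B_k$ and $|r_j|\le|w_j|$. Splitting $v$ into its positive and negative parts gives $|\mathcal G_k|\le\binom{2m+k}k\le(9m/k)^k$. Thus $\ln|\mathcal G_k|\le B_k^2$.

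**Lemma 6.1** *If $\xi_1,\dots,\xi_m$ are centered and $1$-subgaussian, then $\mathbf E\sup_{r\in\mathcal B_k}r^T\xi\le\sqrt{2\ln(2m/k)}$.*

*Proof.* The supremum $Z$ is the average of the $k$ largest $|\xi_j|$. By convexity, $e^{\lambda\mathbf EZ}\le\frac1k\sum_j\mathbf Ee^{\lambda|\xi_j|}\le\frac{2m}ke^{\lambda^2/2}$. Optimize over $\lambda>0$. ∎

**Lemma 6.2** *Let $X_{v,r}$ be a centered Gaussian process on a subset of $\mathcal G_k\times\mathcal B_k$, with variances at most $\varsigma^2$. Suppose that*

$$\mathbf E(X_{v,r}-X_{v,r'})^2\le\lambda^2(r-r')^T\Gamma(r-r')$$

*for a positive semidefinite $\Gamma$ with diagonal entries at most one. Then $Z:=\sqrt2\sup X$ is $2\varsigma^2$-subgaussian, and $\mathbf EZ\le2\lambda\sqrt{\ln(2m/k)}+2\varsigma B_k$.*

*Proof.* For fixed $v$, compare with $\lambda r^T\xi$, where $\xi\sim N(0,\Gamma)$. Sudakov–Fernique and Lemma 6.1 give $\mathbf E\sup_rX_{v,r}\le\lambda\sqrt{2\ln(2m/k)}$. Each of these suprema is $\varsigma^2$-subgaussian, so the maximum over $v$ adds at most $\sqrt2\varsigma B_k$. The first assertion is Gaussian concentration. ∎

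The next comparison is of the kind used for permutational Rademacher complexities [21].

**Lemma 6.3** *Let $\sigma$ be uniform on the vectors in $\{\pm1\}^{2n}$ with sum zero. Let $\varepsilon$ be uniform on $\{\pm1\}^{2n}$ and $g\sim N(0,I_{2n})$. There is a $c_n\ge1-1/\sqrt n$ such that, for all convex $F$,*

$$\mathbf EF(c_n\sigma)\le\mathbf EF(\varepsilon)\le\mathbf EF(\sqrt{\pi/2}\,g).$$

*Proof.* Obtain $\sigma$ from $\varepsilon$ by flipping $\frac12|\sum_i\varepsilon_i|$ uniformly chosen entries of the majority sign. The joint law is invariant under permutations and under a global change of sign. Hence $\sigma$ is uniform and $\mathbf E[\varepsilon\mid\sigma]=c_n\sigma$, where

$$c_n=\frac{\mathbf E\,\varepsilon^T\sigma}{2n}=1-\frac{\mathbf E|\sum_i\varepsilon_i|}{2n}\ge1-\frac1{\sqrt{2n}}.$$

Also $\mathbf E[\sqrt{\pi/2}\,g\mid\operatorname{sign}g]=\operatorname{sign}g$. Apply Jensen's inequality twice. ∎

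For the lower bounds put $\phi(t):=l(-t/L)$, so that $f_{-w}(x)=\phi(Lw^Tx)$. The function $\phi$ does not depend on $p$. It is nondecreasing, with $\phi'(0)=1$ and $\phi'(t)\to0$ as $t\to\infty$.

**Lemma 6.4** *For every $\eta\in(0,1/4)$ there are constants $\kappa,\sigma_0>0$ with the following property. Let $k=\lceil L^2/\sigma_0^2\rceil$, let $W$ be a sum of $k$ independent uniform signs, and set*

$$J(c):=\mathbf E\big[W\phi\big(c+(1-\eta)LW/k\big)\big].$$

*Then $J(0)\ge(1-2\eta)L$ and $0\le J(\kappa)\le2\eta L$ for all large $p$.*

*Proof.* We have $J\ge0$ because $\phi$ is monotone and $W$ is symmetric. The central limit theorem, uniform integrability of $W/\sqrt k$ and Gaussian integration by parts give

$$J(c)/L\to(1-\eta)\,\mathbf E\phi'\big(c+(1-\eta)\sigma_0\zeta\big).$$

Choose $\kappa\ge1$ with $\phi'(\kappa)\le\eta$, and then choose $\sigma_0$ small. ∎

**Passing to the limit.** Fix $m$ and $p$. To bound an error probability uniformly as $n\to\infty$, it suffices to consider an arbitrary sequence $(P_n,Q_n)$ and bound the error along a subsequence. Let $d_n:=\mathbf ED$. By compactness we may assume that $P_n$ and $Q_n$ converge weakly to some $P$ and $Q$. We may also assume that $\sqrt nd_n$ converges or tends to infinity in norm. Put $\mu:=(P+Q)/2$.

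Then $\hat\Sigma\to\Sigma_\mu$ and $\hat\beta(w)\to\beta_\mu(w)$ in probability. The latter convergence is uniform on $\mathcal B$, since all these maps share a Lipschitz constant in $w$.

Suppose that $h_u(x)$ is continuous in $x$ and, uniformly in $x$, Lipschitz in a parameter $u$ from a compact Euclidean set. Then the centered version of

$$n^{-1/2}\sum_i\big(h_u(\overline x_i)-h_u(\underline x_i)\big)$$

converges in distribution, in the supremum norm, to a Gaussian process with covariance $\operatorname{Cov}_P+\operatorname{Cov}_Q$. Indeed, Lindeberg's theorem gives the finite-dimensional limits. The increments are $O(\|u-u'\|^2)$-subgaussian uniformly in $n$, so Dudley's entropy bound [6] gives tightness.

### 6.1 Proof of Theorem 3.1

(a) Let $z_1,\dots,z_{2n}$ be the pooled sample in random order. Given these points, the window labels form a vector $\sigma$ as in Lemma 6.3, and $nE(w)=\sum_i\sigma_i(f_w(z_i)-\frac12)$. Hence

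$$c_nn\,\mathbf E\sup_wE(w)\le\mathbf E\max_{v\in\mathcal G_k}Z_v,\qquad Z_v:=\sup_{r\in\mathcal B_k}\sum_i\varepsilon_i\big(f_{v+r}(z_i)-\tfrac12\big).$$

Conditionally on the $z_i$, contraction and Lemma 6.1 give

$$\mathbf EZ_v\le L\sqrt{2n}\sqrt{2\ln(2m/k)}=\sqrt nA_k.$$

Changing one sign changes $Z_v$ by at most one, so $Z_v$ is $n/2$-subgaussian. The maximum over $v$ therefore adds at most $\sqrt nB_k$. This proves $\mathbf E\sup_wE(w)\le(A_k+B_k)/(\sqrt n-1)$. Finally, each of the $2n$ examples changes $\sup_wE(w)$ by at most $1/n$, and the bounded differences inequality gives the tail bound.

(b) Take $\eta$ and $k$ as in Lemma 6.4, and let $M=\lfloor m/k\rfloor$. Let the features be independent uniform signs $y_{tj}$, for $t\le k$ and $j\le M$, padded with zeros. For indices $j_t$ and signs $\varepsilon_t$, put

$$W=\sum_t\varepsilon_ty_{tj_t},\qquad f=\phi\big((1-\eta)LW/k\big).$$

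These finitely many functions $f$ are of the form $f_w$ with $w\in\mathcal B$. Their statistics $\sqrt nE(w)$ converge jointly to $\sqrt2G(f)$, where $G$ is the centered Gaussian process with covariance $\operatorname{Cov}_P$.

By symmetry, $f=J(0)W/k+f^\perp$, where $f^\perp$ is uncorrelated with every $y_{tj}$ and has variance at most $1/4$. Now choose $(j_t,\varepsilon_t)$ to maximize $\varepsilon_tG(y_{tj_t})$. Given the variables $G(y_{tj})$, the term $G(f^\perp)$ is still centered normal with variance at most $1/4$. Moreover,

$$\frac{G(W)}k=\frac1k\sum_t\max_j|G(y_{tj})|=(1+o(1))\sqrt{2\ln M}$$

in probability. Thus $\sqrt2G(f)\ge(1-2\eta-o(1))\,2L\sqrt{\ln M}$ with probability $1-o(1)$. Since $2L\sqrt{\ln M}\sim\tau$, taking $\eta<\epsilon/2$ finishes the proof. ∎

### 6.2 Proof of Theorem 3.2

Fix any $\mu$ and let $h_w:=f_w-\beta_\mu(w)^Tx$. The minimum of the ridge objective equals

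$$\operatorname{Var}_\mu f_w-\beta_\mu(w)^T(\Sigma_\mu+I/m)\beta_\mu(w).$$

It is at least $\operatorname{Var}_\mu h_w\ge0$. Therefore

$$\operatorname{Var}_\mu h_w\le\tfrac14,\qquad \beta_\mu(w)^T(\Sigma_\mu+I/m)\beta_\mu(w)\le\tfrac14.\tag{4}$$

Let $u=w-w'$. The map $t\mapsto l(t)+Lt/2$ is $L/2$-Lipschitz, so

$$\big|f_w(x)-f_{w'}(x)+\tfrac L2u^Tx\big|\le\tfrac L2|u^Tx|.\tag{5}$$

Ridge regression is linear in the response. Hence $h_w-h_{w'}$ is the ridge residual of $f_w-f_{w'}$. Comparing the optimal coefficient with $-\frac L2u$ gives

$$\operatorname{Var}_\mu(h_w-h_{w'})\le\tfrac{L^2}4\,u^T\big(\mathbf E_\mu xx^T+I/m\big)u.$$

Let $G$ be the centered Gaussian process with covariance $\operatorname{Cov}_\mu$, and let $Z_\mu:=\sqrt2\sup_{w\in\mathcal B}G(h_w)$. Lemma 6.2, with $\varsigma=\frac12$ and $\lambda=\frac L2\sqrt{1+1/m}$, shows that

$$\mathbf EZ_\mu\le C_k\quad\text{and}\quad Z_\mu\text{ is }\tfrac12\text{-subgaussian.}\tag{6}$$

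(a) Condition on the pooled sample and let $\mu$ be its empirical distribution. Then $nR(w)=\sum_i\sigma_i(h_w(z_i)-\mathbf E_\mu h_w)$. For $\lambda>0$, Lemma 6.3 gives

$$\mathbf E\exp\Big(\lambda\sqrt{2/\pi}\,c_n\sqrt n\sup_wR(w)\Big)\le\mathbf Ee^{\lambda Z_\mu}\le e^{\lambda C_k+\lambda^2/4}.$$

Markov's inequality with $\lambda=2t$ proves the first bound.

For the second, pass to the limit with $P_n=Q_n\to\mu$. Since $\sqrt nD$ is bounded in probability, $\hat\beta$ may be replaced by $\beta_\mu$. Thus $\sqrt n\sup_wR(w)$ converges in distribution to $Z_\mu$, and (6) applies.

(b) Pass to the limit. If $\|\sqrt nd_n\|_2\to\infty$, then $H\ge n\|D\|_2^2/(2m+2)-m\to\infty$ in probability, and the test rejects. Otherwise let

$$\nu:=\lim_n\sqrt{n/2}\,(\Sigma_\mu+I/m)^{-1/2}d_n.$$

In this case $P$ and $Q$ have equal means, so $\Sigma_\mu=(\Sigma_P+\Sigma_Q)/2$. Hence $H$ converges in distribution to $\|\nu+\xi\|_2^2-\mathbf E\|\xi\|_2^2$, where $\xi$ is centered Gaussian with covariance at most $I$. This limit has mean $\|\nu\|_2^2$ and variance at most $2m+4\|\nu\|_2^2$.

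Under the null hypothesis $\nu=0$. By (a) and Chebyshev's inequality, the limiting rejection probability is at most $e^{-4/\delta}+\delta/2<\delta$.

Now suppose that $\sqrt n\Delta(P_n,Q_n)\ge C_k+8m^{1/4}/\sqrt\delta$. If $\|\nu\|_2\ge6m^{1/4}/\sqrt\delta$, the threshold for $H$ is below $\|\nu\|_2^2/2$. The limiting probability of missing the drift is then at most

$$\frac{8m+16\|\nu\|_2^2}{\|\nu\|_2^4}<\delta.$$

In the remaining case, let $w_n$ attain $\Delta(P_n,Q_n)$, and assume $w_n\to w$ by passing to a subsequence. Then $\sqrt n\big(R(w_n)-\Delta(P_n,Q_n)\big)$ has a normal limit. By (4), its mean and variance satisfy

$$-\beta_\mu(w)^T\lim_n\sqrt nd_n\ge-\frac{\|\nu\|_2}{\sqrt2}\ge-\frac{5m^{1/4}}{\sqrt\delta},\qquad \operatorname{Var}_Ph_w+\operatorname{Var}_Qh_w\le2\operatorname{Var}_\mu h_w\le\frac12.$$

Missing the drift requires a deviation of at least $1/\sqrt\delta$ from the mean. This has probability at most $\delta/2$. ∎

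### 6.3 Proof of Theorem 3.3

We will use the function

$$\psi(\varrho):=2\alpha-1+2\varrho^2-(2\varrho-1)_+^2.$$

It is strictly increasing on $[0,1]$, and for $\alpha\le1/2$ it vanishes at $\rho(\alpha)$. Note also that $\rho(\alpha)\le1-\sqrt\alpha\le\sqrt{1-\alpha}$.

**Part (a).** Fix $\eta$ and take $\kappa$ and $k$ from Lemma 6.4. Let $S$ be the largest power of two with $\kappa\sqrt S\le\eta L$, and let $M=\lfloor(m-S)/k\rfloor$. Then $S,M\to\infty$, $k=O(S)$ and $\ln M\sim\ln(m/p^2)$. Set

$$\varrho=(1-\eta)\rho(\alpha),\qquad a=\varrho\sqrt{2\ln m},\qquad z=\sqrt{2(1-\eta)\ln M},\qquad b=\sqrt{z^2-a^2}.$$

The ratio $a/z$ converges to a limit below one. The maximum of $qa+\sqrt{q(1-q)}\,b$ over $q\in[0,1]$ is $(a+z)/2$. We can therefore fix a dyadic rational $q\in(0,1)$ such that eventually

$$qa+\sqrt{q(1-q)}\,b\ge(1-\eta)(a+z)/2.\tag{7}$$

*The distributions.* Under $\mu$, a region $i$ is drawn uniformly from $\{1,\dots,S\}$. The first $S$ features are the $i$th row of a Hadamard matrix. The next $kM$ features are independent uniform signs $y_{tj}$, and the rest are zero. Thus $\mathbf E_\mu xx^T\preceq I$.

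For a set $O$ of $qS$ regions, let $\chi_O=(\mathbf 1[i\in O]-q)/\sqrt{q(1-q)}$. Given $O$, indices $j_1,\dots,j_k$ and signs $\varepsilon_1,\dots,\varepsilon_k$, define

$$W=\sum_t\varepsilon_ty_{tj_t},\qquad\theta=(a+b\chi_O)W,$$

$$dP=\Big(1+\frac\theta{\sqrt{2n}}\Big)d\mu,\qquad dQ=\Big(1-\frac\theta{\sqrt{2n}}\Big)d\mu.$$

For large $n$, these are probability distributions with covariance at most $2I$.

*The size of the drift.* Expand $(\kappa/L)\mathbf 1[i\notin O]$ in the Hadamard features. By Parseval's identity, the coefficients have $\ell_2$-norm at most $\kappa/L$. Their $\ell_1$-norm is therefore at most $\kappa\sqrt S/L\le\eta$. Hence

$$f=\phi\big(\kappa\mathbf 1[i\notin O]+(1-\eta)LW/k\big)$$

equals $f_w$ for some $w\in\mathcal B$. By Lemma 6.4,

$$\begin{aligned}\mathbf E_\mu\theta f&=\big(qa+\sqrt{q(1-q)}\,b\big)J(0)+\big((1-q)a-\sqrt{q(1-q)}\,b\big)J(\kappa)\\&\ge(1-4\eta)L\big(qa+\sqrt{q(1-q)}\,b\big).\end{aligned}$$

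Together with (7), every pair in the family satisfies

$$\sqrt n\,\Delta(P,Q)\ge\sqrt2\,\mathbf E_\mu\theta f\ge\big((1-4\eta)(1-\eta)^2-o(1)\big)s_0.\tag{8}$$

*The likelihood ratio.* Choose $O$, the $j_t$ and the $\varepsilon_t$ uniformly and independently. Let $\Lambda^{(n)}$ be the likelihood ratio of the resulting mixture against the null $P=Q=\mu$. The two error probabilities of any test sum to at least $\mathbf E\min\{1,\Lambda^{(n)}\}$, where the expectation is under the null.

Let $G$ be the centered Gaussian process with covariance $\operatorname{Cov}_\mu$. A Taylor expansion and the central limit theorem show that the finitely many log-likelihood ratios converge jointly to $G(\theta)-kz^2/2$. Write $U_{tj}=G(y_{tj})$ and $V_{tj}^O=G(\chi_Oy_{tj})$. Then $\Lambda^{(n)}$ converges in distribution to the average $\Lambda$, over $O$, of

$$\Lambda_O=\prod_{t=1}^k\frac1{2M}\sum_{j=1}^M\sum_{\varepsilon=\pm1}\exp\Big(\varepsilon\big(aU_{tj}+bV_{tj}^O\big)-\frac{z^2}2\Big).$$

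It suffices to prove $\mathbf E\min\{1,\Lambda\}\to1$.

All $U_{tj}$ and $V_{tj}^O$ are standard normal. Variables with different $(t,j)$ are independent, and the $U$'s are independent of the $V$'s. The correlation of $V_{tj}^O$ and $V_{tj}^{O'}$ is

$$\omega=\frac{|O\cap O'|/S-q^2}{q(1-q)}.$$

For independent $O$ and $O'$, Hoeffding's inequality gives

$$\Pr[|\omega|\ge u]\le2e^{-cSu^2},\qquad c=2q(1-q)^2.\tag{9}$$

*Truncation.* Let $\omega_0=1/4$ if $a=0$. If $a>0$, then $\psi(\varrho)<0$, and we let $\omega_0=|\psi(\varrho)|/4$. Put $T=cS\omega_0^2/2$.

If $a=0$, let $\tilde\Lambda_O=\Lambda_O$. If $a>0$, obtain $\tilde\Lambda_O$ from $\Lambda_O$ by deleting the summands with $\varepsilon U_{tj}>\sqrt{2\ln m}$. In the latter case

$$\mathbf E\tilde\Lambda_O=\Pr\big[\zeta+a\le\sqrt{2\ln m}\big]^k\ge1-km^{-(1-\varrho)^2}\to1,$$

because $k=m^{\alpha+o(1)}$ and $1-\varrho>\sqrt\alpha$. In both cases define $\hat\Lambda_O=\tilde\Lambda_O\mathbf 1[\Lambda_O\le e^T]$.

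Each factor of $\Lambda_O$ is an average $\bar\xi$ of $M$ independent copies of $\xi=\cosh(z\zeta)e^{-z^2/2}$, which has mean one. Subadditivity and concavity of $x^\eta$ give

$$\mathbf E\bar\xi^{1+\eta}=\mathbf E\,\xi_1\bar\xi^{\eta}\le1+M^{-\eta}\mathbf E\xi^{1+\eta}\le1+M^{-\eta}e^{\eta(1+\eta)z^2/2}=1+M^{-\eta^3}.$$

Since $k=O(S)$, it follows that

$$\mathbf E\big[\Lambda_O\mathbf 1[\Lambda_O>e^T]\big]\le\exp\big(kM^{-\eta^3}-\eta T\big)\to0.$$

Thus $\mathbf E\hat\Lambda_O\to1$.

*The second moment.* We always have $\mathbf E\hat\Lambda_O\hat\Lambda_{O'}\le e^T$. By (9), the pairs with $|\omega|>\omega_0$ contribute at most $2e^{-T}\to0$ to the average over $O$ and $O'$. Now let $|\omega|\le\omega_0$.

If $a=0$, we use $\cosh x-1\le x^2e^{|x|}$ and $b^2\le2\ln M$ to get

$$\mathbf E\Lambda_O\Lambda_{O'}=\Big(1+\frac{\cosh(b^2\omega)-1}M\Big)^k\le\exp\Big(\frac{4k\ln^2M}{\sqrt M}\,\omega^2\Big).$$

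The coefficient of $\omega^2$ is $o(S)$. By (9), the average of this bound is $1+o(1)$.

If $a>0$, expand the product of the $t$th factors of $\tilde\Lambda_O$ and $\tilde\Lambda_{O'}$. The terms with $j\ne j'$ contribute at most one to its expectation. For $j=j'$ and equal signs we use

$$\mathbf E\big[e^{2a\zeta-a^2}\mathbf 1[\zeta\le\sqrt{2\ln m}]\big]=e^{a^2}\Pr\big[\zeta\le\sqrt{2\ln m}-2a\big]\le m^{2\varrho^2-(2\varrho-1)_+^2}.$$

For opposite signs the corresponding expectation is at most one, so it satisfies the same bound. The $V$'s contribute a factor of at most $e^{b^2|\omega|}\le m^{2\omega_0}$. As $k/M=m^{2\alpha-1+o(1)}$, we obtain

$$\mathbf E\tilde\Lambda_O\tilde\Lambda_{O'}\le\exp\big(m^{\psi(\varrho)+2\omega_0+o(1)}\big)\to1.$$

In both cases, the average of $\hat\Lambda_O$ over $O$ has mean $1-o(1)$ and second moment at most $1+o(1)$. It therefore tends to one in probability. Since it is at most $\Lambda$, we conclude that $\mathbf E\min\{1,\Lambda\}\to1>2\delta$. No test detects drifts of the size in (8), and letting $\eta\to0$ proves (a).

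**Part (b).** If $m\le p^4$, then $\rho(\alpha)=0$ and $s_0=\tau/2$. The upper bound follows from Theorem 3.2(b) and (3). If $\alpha=0$, then $s_0\sim\tau$, and it follows from Theorem 3.1(a).

**Part (c).** By (a) and (b), only the upper bound for $0<\alpha\le1/2$ remains. Fix $\varrho\in(\rho(\alpha),1)$ and a positive integer $N$, and put $k_0=\lceil p^2/\ln m\rceil$. We reject if either of the following two tests rejects.

*A test for the means.* Let $Y$ be $\sqrt{n/2}\,D$ plus independent centered normal noise, with variance $1-\hat\Sigma_{jj}$ in coordinate $j$. Put $\ell=\min\{1,2\varrho\}$ and

$$F=\sum_j\big(|Y_j|-\ell\sqrt{2\ln m}\big)_+^2,\qquad\Psi(u)=\mathbf E\big(|u+\zeta|-\ell\sqrt{2\ln m}\big)_+^2.$$

The test rejects if $F\ge m\Psi(0)+\gamma/2$, where $\gamma=k_0\big(\Psi(\varrho\sqrt{2\ln m})-\Psi(0)\big)$. Gaussian tail estimates give

$$m\Psi(0)=m^{1-\ell^2+o(1)},\qquad\gamma=m^{\alpha-(\ell-\varrho)^2+o(1)}.$$

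Since $2\alpha-2(\ell-\varrho)^2-(1-\ell^2)=\psi(\varrho)>0$, we have $\gamma\to\infty$ and $m\Psi(0)=o(\gamma^2)$.

Pass to the limit in $n$. If $\|\sqrt nd_n\|_2\to\infty$, the test rejects with probability tending to one. Otherwise $Y$ has a Gaussian limit with mean $\nu=\lim_n\sqrt{n/2}\,d_n$, unit variances and covariance at most $(K+1)I$. In this limit $\mathbf EF=\sum_j\Psi(\nu_j)$, and the Poincaré inequality gives $\operatorname{Var}F\le4(K+1)\mathbf EF$. By Chebyshev's inequality, the null rejection probability is $o(1)$.

Let $\bar\nu$ be the average of the $k_0$ largest $|\nu_j|$, and suppose that $\bar\nu\ge\varrho\sqrt{2\ln m}$. Since $\Psi$ is even and convex, the excess $X=\mathbf EF-m\Psi(0)$ is at least $\gamma$. The test then fails to reject with probability at most

$$16(K+1)\,\frac{m\Psi(0)+X}{X^2}=o(1).$$

*A test for the remainder.* Let $\mathcal K=\{k_0,2k_0,\dots,2^{N-1}k_0\}$. Summing two geometric series gives

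$$\sum_{k\in\mathcal K}k\min\{w_j^2,k^{-2}\}\le4|w_j|.$$

Now sum over $j$. It follows that every $w\in\mathcal B$ has, for some $k\in\mathcal K$, a decomposition $w=v+r$ with

$$v\in\mathcal G_k,\qquad r\in\mathcal B_k,\qquad\|r\|_2^2\le\frac4{Nk}.\tag{10}$$

The second test rejects if, for some $k\in\mathcal K$ and some $(v,r)$ satisfying (10),

$$\sqrt n\Big(E(v+r)+\frac L2r^TD\Big)\ge t_0:=\big(1+3\sqrt{K/N}\big)L\sqrt{\ln(m/p^2)}.\tag{11}$$

Under any admissible distribution, the function $f_{v+r}+\frac L2r^Tx$ has standard deviation at most

$$\varsigma=\frac12+L\sqrt{\frac K{Nk}}=O(\sqrt{\ln m}).$$

Its increments in $r$ obey (5). Under the null, Lemma 6.2 therefore bounds the mean of the limiting supremum in (11), for each $k$, by

$$L\sqrt{\ln(2m/k)}+2\varsigma B_k=\big(1+2\sqrt{K/N}+o(1)\big)L\sqrt{\ln(m/p^2)}.$$

This supremum is $O(\ln m)$-subgaussian. A union bound over the $N$ values of $k$ shows that the null rejection probability is $o(1)$.

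Finally, suppose that $\bar\nu<\varrho\sqrt{2\ln m}$. Decompose a maximizer of $\Delta(P_n,Q_n)$ as in (10). Since $r\in\mathcal B_{k_0}$, we have $|r^T\nu|\le\bar\nu$. For large $n$, the left side of (11) thus has mean at least

$$\sqrt n\Delta(P_n,Q_n)-L\varrho\sqrt{\ln m}$$

and variance $O(\ln m)$. By Chebyshev's inequality, the two tests together detect drifts of size

$$t_0+L\varrho\sqrt{\ln m}+O\big(\sqrt{\ln(m)/\delta}\big).$$

The last term is $o(s_0)$. Letting $N\to\infty$ and $\varrho\downarrow\rho(\alpha)$ proves (c). ∎
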